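# On the price of monotonicity in gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** On convex quadratic problems, monotone gradient methods can compete with non-monotone ones. We show that on non-quadratic problems the worst-case gap between the two classes is superpolynomial. We consider strongly convex functions with Lipschitz gradient, condition number $\kappa$ and a fixed number $n\geqslant12$ of variables. The step lengths are nonnegative, possibly random, and computed from the behaviour of the objective near the current and previous search half-lines. If the error in the objective may not exceed $B$ times its initial value, where $1\leqslant B\leqslant\kappa$, then halving it takes $\Omega((\kappa/B)^{1/7})$ iterations in the worst case. Conversely, an explicit step length rule halves it in $O((\kappa/B+\log\kappa)^{6n+3})$ iterations under the same restriction. Thus a number of iterations polylogarithmic in $\kappa$ is attainable if and only if the error may grow by a factor $\kappa$, up to polylogarithmic factors. In particular, monotone methods and the usual non-monotone line searches cannot attain it.

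*Keywords:* gradient methods, monotonicity, line search, lower complexity bounds.

## 1. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}f(x)\tag{1.1}$$

and the gradient iteration

$$x_{k+1}=x_k-\alpha_kg_k,\qquad g_k=\nabla f(x_k),\quad\alpha_k\geqslant0.\tag{1.2}$$

Since the work of Barzilai & Borwein (1988), it has been debated whether a fast choice of $\alpha_k$ must let $f$ increase. Fletcher (2005) relates the speed of the Barzilai–Borwein (BB) method to its non-monotonicity. On the other hand, effective monotone step lengths for quadratic problems were found by Raydan & Svaiter (2002) and Dai & Yuan (2005).

De Asmundis *et al.* (2013) obtain results comparable with those of BB by means of the monotone SDA method, in which short steps align the gradient and so prepare a long Cauchy step. They propose carrying this approach over to non-quadratic functions, where they expect monotonicity to be an advantage.

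For quadratics in fixed dimension, monotonicity is indeed no obstacle. If $\lambda_1\geqslant\dots\geqslant\lambda_n>0$ are the eigenvalues of the Hessian, the step lengths $1/\lambda_1,\dots,1/\lambda_n$, in this order, reach the minimizer without increasing $f$.

For general convex functions the available lower bounds do not settle the matter.

- The $\Omega(\sqrt\kappa)$ bound of Nemirovsky & Yudin (1983) needs a dimension growing with the condition number $\kappa$, and applies to monotone and non-monotone methods alike. In fixed dimension, cutting-plane methods depend only logarithmically on $\kappa$.
- The worst case of de Klerk *et al.* (2017) concerns the exact line search only.
- Liu & Ye (2026) and Jeong & Hong (2026) prove that the exponent of the silver step lengths of Altschuler & Parrilo (2025) is optimal. Kornowski & Shamir (2024) show that accelerating schedules can produce large intermediate errors. These results concern step lengths fixed in advance.

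On the positive side, interlacing long and short steps gives logarithmic-type bounds for sums of non-interacting functions with separated scales (Kelner *et al.* (2022)). It also does so locally under fourth-order growth (Davis *et al.* (2024); Davis & Drusvyatskiy (2026)).

Our main result is a lower bound, polynomial in $\kappa$, for functions of twelve variables. It holds for every step length rule that learns about $f$ along its search half-lines and keeps the iterates in the initial level set. The rule may be randomized, may perform exact line searches at no cost, and may even know the minimizer. The bound remains polynomial if the error is allowed to grow by a factor $\kappa^{1-\varepsilon}$, for any fixed $\varepsilon>0$. To show that the restriction on $f$ is the cause, we also give a rule that needs only polylogarithmically many iterations when the error may grow by a factor $\kappa$.

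Section 2 specifies the class of methods and states the results. Section 3 proves the lower bound, and Section 4 the upper bound. Section 5 discusses their limits.

Throughout, $\|\cdot\|$ is the Euclidean norm and $t_+=\max\{t,0\}$. We make the following assumption.

ASSUMPTION 1. The function $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz, where $0<\mu\leqslant L$ are given.

We set $\kappa=L/\mu$, denote by $x^*$ and $f^*$ the minimizer and the minimum, and write $\Delta_k=f(x_k)-f^*$.

## 2. Gradient methods with bounded overshoot

The methods under consideration have the following form.

ALGORITHM 1 (Gradient method with line information)

```
given x_0
for k = 0, 1, 2, ...
    inspect f near the half-line R_k = { x_k − α g_k : α ≥ 0 }
    choose α_k ≥ 0;   x_{k+1} ← x_k − α_k g_k
endfor
```

ASSUMPTION 2. The step length $\alpha_k$ is determined, measurably, by a random seed independent of $f$, by $\mu,L,x_0,x^*,f^*$, and by the values of $f$ in an arbitrarily small neighbourhood of $R_0\cup\dots\cup R_k$.

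Thus, for a given seed, two functions with the same data that coincide near these half-lines produce the same $x_{k+1}$. There is no limit on memory, on arithmetic, or on the number of trial points on the half-lines.

For $B\geqslant1$, we say that a run has *overshoot at most $B$* up to iteration $k$ if

$$\Delta_i\leqslant B\Delta_0\qquad\text{for }0\leqslant i\leqslant k.\tag{2.1}$$

Every monotone method satisfies (2.1) with $B=1$. So does every method using the non-monotone line search of Grippo *et al.* (1986) or Zhang & Hager (2004), including the global BB method of Raydan (1997).

THEOREM 2.1. Let $n\geqslant12$, $1\leqslant B\leqslant\kappa$ and $N=\lfloor10^{-4}(\kappa/B)^{1/7}\rfloor$. For every method satisfying Assumption 2 there are a function satisfying Assumption 1 and a point $x_0\ne x^*$ such that, with probability at least $3/4$,

$$\Delta_k\geqslant0.9\,\Delta_0\qquad\text{for every }k\leqslant N\text{ for which (2.1) holds}.$$

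THEOREM 2.2. Let $n\geqslant1$ and $1\leqslant B\leqslant\kappa$. There is a deterministic step length rule, using only $n,\mu,L,B$ and the gradients at the iterates, with the following property. Under Assumption 1, from any $x_0$, it attains $\Delta_k\leqslant\Delta_0/4$ and satisfies (2.1) for some

$$k\leqslant C_n(\kappa/B+\log_2\kappa)^{6n+3},$$

where $C_n$ depends only on $n$.

Let $N_n(\kappa,B)$ be the least $N$ for which some method satisfying Assumption 2 has the following guarantee. For every $f$ satisfying Assumption 1 and every $x_0$, with probability at least $1/2$, it halves the error within $N$ iterations with overshoot at most $B$. The two theorems give the following result.

COROLLARY 2.3. For $n\geqslant12$ and $1\leqslant B\leqslant\kappa$,

$$10^{-4}(\kappa/B)^{1/7}\leqslant N_n(\kappa,B)\leqslant C_n(\kappa/B+\log_2\kappa)^{6n+3}.$$

Hence, for fixed $n$ and $B=B(\kappa)$, the quantity $N_n(\kappa,B)$ is bounded by a power of $\log\kappa$ as $\kappa\to\infty$ if and only if $\kappa/B$ is.

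The notation introduced in each of the next two sections is local to that section.

## 3. A family of slow problems

We construct a function whose relevant level sets lie in a narrow channel with a curved edge. Away from the edge, every search half-line soon leaves the channel, so a long step can only be prepared on the edge. A weak force prevents short steps from reaching the edge. The longer steps miss it, because it is randomly displaced out of the subspace in which they can land.

Two standard devices are used: hiding information behind a maximum, and smoothing by a local infimal convolution (Nemirovsky & Yudin (1983); Guzmán & Nemirovski (2015)).

We may assume $N\geqslant1$ and, by scaling, $\mu=1$. We may also take $n=12$, since further variables can be added through a term $\frac12\|\cdot\|^2$ and started at zero. Write $x=(s,q,p)\in\mathbb R\times\mathbb R\times\mathbb R^{10}$ and set

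$$h=\frac1{1000N},\qquad\theta=\sqrt h,\qquad\sigma=\frac{\theta h^2}{100},\qquad0<\delta\leqslant\frac{\sigma}{100},\qquad\Lambda=\frac{2B}\delta.\tag{3.1}$$

The value of $\delta$ will be fixed later.

Define the convex function $b$ by $b(0)=0$ and $b'(s)=1+\max\{-\frac12,\min\{s,\frac12\}\}$, and put

$$r(x)=q-b(s),\qquad\gamma(s)=\frac{1-b(s)}{b'(s)},\qquad f_0(x)=\tfrac12(1-q)^2+\tfrac12\|p\|^2-\int_0^s\gamma(t)\,dt.$$

The *height* $r$ is concave and 2-Lipschitz. Since $-\gamma'=1+(1-b)b''/(b')^2\in[1,7]$ almost everywhere, $f_0$ is 1-strongly convex with 7-Lipschitz gradient.

Let $a_1,\dots,a_{5N}\in\mathbb R^{10}$ have norm at most $\sigma$, and let $a_j=0$ for all other integers $j$. Interpolate these nodes by

$$a((j+t)h)=a_j+(3t^2-2t^3)(a_{j+1}-a_j),\qquad0\leqslant t\leqslant1.$$

The curve $a$ is $C^1$ and vanishes outside $[0,0.006]$. It satisfies $\|a\|\leqslant\sigma$, $\|a'\|\leqslant3\sigma/h$ and, almost everywhere, $\|a''\|\leqslant12\sigma/h^2\leqslant\theta$. Define

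$$w(x)=\|p-a(s)\|-\theta r(x),\qquad v(x)=\|p\|-\theta r(x).$$

For every unit vector $\omega$, the function $\theta b-\omega^Ta$ is convex. Therefore

$$w(x)=\max_{\|\omega\|=1}\{\omega^Tp-\theta q+\theta b(s)-\omega^Ta(s)\}$$

is convex, and so is $v$. Both are 1.1-Lipschitz, and $|w-v|\leqslant\sigma$. It follows that

$$H(x)=\tfrac34h\left(\tfrac52h^2-r(x)\right)_++\Lambda\max\{0,\;w(x),\;2v(x)-4\sigma\}\tag{3.2}$$

is convex, nonnegative and $3\Lambda$-Lipschitz. Where $v>5\sigma$, the third entry of the maximum is the largest, so $H$ does not depend on the nodes there. Where $w<2\sigma$, the third entry is smaller than the second.

Our objective function and starting point are

$$f(x)=f_0(x)+\min_z\left\{H(z)+\frac{3\Lambda}{2\delta}\|x-z\|^2\right\},\qquad x_0=(0,3h^2,0).\tag{3.3}$$

Let $z=z(x)=(s_z,q_z,p_z)$ be the minimizer in (3.3). By the standard properties of the Moreau envelope,

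$$\nabla f(x)-\nabla f_0(x)=\frac{3\Lambda}{\delta}(x-z)\in\partial H(z),\qquad\|x-z\|\leqslant\delta,\tag{3.4}$$

and $f$ is 1-strongly convex with $(7+6B/\delta^2)$-Lipschitz gradient.

Since $H(x_0)=0$, we have $0.49\leqslant f(x_0)\leqslant\frac12$. Moreover $f\geqslant f_0\geqslant-\frac12$, and $f(\frac12,1,0)\leqslant-\frac18$. Hence $f^*\leqslant-\frac18$ and $\frac12\leqslant\Delta_0\leqslant1$.

On $\{s\leqslant0.01\}$ we have $f\geqslant-0.01$. Thus $x^*$ lies in the open set $\{s>0.01\}$, on which $f$ does not depend on the nodes. Consequently, $x^*$ and $f^*$ are the same for all choices of the nodes.

We call $x$ *admissible* if

$$f(x)-f^*\leqslant B\Delta_0,\qquad|s|\leqslant0.01,\qquad3\delta\leqslant r(x)\leqslant5h^2.$$

The point $x_0$ is admissible. At any admissible point $q\leqslant0.011$, and hence $f(x)\geqslant f_0(x)\geqslant0.47$. Therefore

$$f(x)-f^*\geqslant0.9\,\Delta_0\qquad\text{if }x\text{ is admissible}.\tag{3.5}$$

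We first compute the search direction at these points.

PROPOSITION 3.1. If $f(x)-f^*\leqslant B\Delta_0$, then $w(x)\leqslant3\delta$ and $v(x)\leqslant2\sigma$. If $x$ is admissible, then

$$-\nabla f(x)=(\gamma(s),\,1-q,\,-p)+\nu\,(-\beta,1,0)+\lambda\,(-\tau,\theta,-\omega),\tag{3.6}$$

where $\beta=b'(s_z)$, $0\leqslant\nu\leqslant\frac34h$, $\lambda\geqslant0$, $0\leqslant\tau\leqslant1.1\theta$ and $\|\omega\|=1$. Furthermore:

(a) $\nu>0$ implies $r(x)\leqslant2.51h^2$, and $\nu<\frac34h$ implies $r(x)\geqslant2.49h^2$;

(b) $\lambda>0$ implies that $\omega$ is a multiple of $p-a(s_z)$.

*Proof.* We have $f(x)\leqslant B$, so $\Lambda w(z)\leqslant H(z)\leqslant B+\frac12\leqslant2B$. Thus $w(z)\leqslant\delta$, which gives the bounds on $w(x)$ and $v(x)$. It also shows that the maximum in (3.2) equals $w_+$ near $z$.

Now let $x$ be admissible. Then $r(z)\geqslant r(x)-2\delta>0$. If $w(z)<0$, we take $\lambda=0$. Otherwise $\|p_z-a(s_z)\|\geqslant\theta r(z)>0$, so $w$ is differentiable at $z$, with

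$$\nabla w(z)=(\tau,-\theta,\omega),\qquad\omega=\frac{p_z-a(s_z)}{\|p_z-a(s_z)\|},\qquad\tau=\theta\beta-\omega^Ta'(s_z)\in[0,1.1\theta].$$

Formula (3.6) follows from (3.4). The first term of (3.2) gives $\nu=0$ if $r(z)>\frac52h^2$ and $\nu=\frac34h$ if $r(z)<\frac52h^2$, which proves (a). Finally, $p-p_z$ is a nonnegative multiple of $\omega$ by (3.4), which proves (b). □

The next proposition describes the part of a search half-line on which $v\leqslant6\sigma$. This part contains all the points allowed by (2.1), and all those that carry information about the nodes.

PROPOSITION 3.2. Let $x$ be admissible, $\alpha\geqslant0$ and $x'=(s',q',p')=x-\alpha\nabla f(x)$. Suppose that $v(x')\leqslant6\sigma$, and write $t=s'-s$, $r=r(x)$, $r'=r(x')$. Then

(a) $-22h^3\leqslant t\leqslant4.95h$;

(b) $r'\leqslant\max\{r,4h^2\}+60h^3$;

(c) if $t\leqslant2.01h$, then $r'\geqslant3\delta$;

(d) $p'\in\operatorname{span}\{p,a(s_z)\}$.

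*Proof.* Put $I=\alpha\lambda$. From (3.6) and the identity $1-q-b'(s)\gamma(s)=-r$ we obtain

$$p'=(1-\alpha)p-I\omega,\qquad t=A\alpha-I\tau,\qquad r'=r+c\alpha+J-E,\tag{3.7}$$

where

$$A=\gamma(s)-\nu\beta,\qquad c=\nu(1+\beta b'(s))-r,$$
$$J=I(\theta+b'(s)\tau),\qquad E=b(s+t)-b(s)-b'(s)t\geqslant0.$$

Statement (d) follows from Proposition 3.1(b). Since $|s|\leqslant0.01$ and $h\leqslant10^{-3}$,

$$0.97\leqslant A\leqslant1.03,\qquad\theta I\leqslant J\leqslant3\theta I,\qquad-r\leqslant c\leqslant1.52h.$$

In addition, $c\geqslant1.4h$ if $\nu=\frac34h$, and $c<0$ if $\nu=0$.

Suppose first that $\alpha\leqslant4.8h$. The bounds on $v(x)$ and $v(x')$ give

$$I\leqslant\|p\|+\|p'\|\leqslant\theta(r+r')+8\sigma\leqslant17.4\,\theta h^2+3hI.$$

Hence $I\leqslant20\theta h^2$, and so

$$0\leqslant I\tau\leqslant22h^3,\qquad J\leqslant60h^3.\tag{3.8}$$

This gives (a), and then $E=t^2/2$.

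If $\alpha=4.8h$, then $t\geqslant4.65h$ and $E\geqslant10.8h^2$, whereas $r+c\alpha\leqslant9.9h^2$ by Proposition 3.1(a). Thus $r'<-0.8h^2$ and $v(x')>80\sigma$, a contradiction. Since $v$ is convex and $v(x)\leqslant2\sigma$, every $\alpha$ with $v(x')\leqslant6\sigma$ is therefore smaller than $4.8h$. So (a), (3.8) and $E=t^2/2$ hold in all cases.

If $\nu=0$, statement (b) is immediate. If $\nu>0$, then $r\leqslant2.51h^2$ and

$$c\alpha-E\leqslant1.57h(t+22h^3)-t^2/2\leqslant1.3h^2,$$

which again gives (b).

Finally, let $t\leqslant2.01h$, so that $\alpha\leqslant2.1h$. If $\nu=\frac34h$, then

$$E\leqslant\tfrac12(A\alpha)^2+\tfrac12(I\tau)^2\leqslant1.2h\alpha+\theta I\leqslant c\alpha+J,$$

and $r'\geqslant r\geqslant3\delta$. Otherwise $r\geqslant2.49h^2$, and $r'\geqslant(1-\alpha)r-2.03h^2\geqslant0.4h^2\geqslant3\delta$. □

It remains to control the steps with $t>2.01h$. Fix the method and its seed. For $j\geqslant1$, let $f^{(j)}$ be the function (3.3) with $a_j,a_{j+1},\dots$ replaced by zero. Run the method for $N$ iterations on $f^{(j)}$. Let $\widehat p_j$ be the $p$-component of the first iterate with $s\geqslant(j-6)h$, or zero if there is none. Set

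$$V_j=\operatorname{span}\{\widehat p_j,a_{j-7},\dots,a_{j-1}\}\subset\mathbb R^{10}.$$

This subspace has dimension at most 8 and depends only on the seed and on $a_1,\dots,a_{j-1}$.

PROPOSITION 3.3. Suppose that the segments joining consecutive nodes satisfy

$$\operatorname{dist}([a_j,a_{j+1}],V_j)\geqslant4\delta\qquad\text{for }1\leqslant j<5N.\tag{3.9}$$

If the run on $f$ satisfies (2.1) for some $k\leqslant N$, then $x_0,\dots,x_k$ are admissible.

*Proof.* Write $x_l=(s_l,q_l,p_l)$, and let $\bar s_l$ be the first component of $z(x_l)$. By induction, assume that $k\geqslant1$ and that $x_0,\dots,x_{k-1}$ are admissible. By Proposition 3.1, Proposition 3.2 applies to each of the first $k$ steps. It gives

$$s_{l'}-s_l\geqslant-22h^3N\geqslant-h^2\qquad(l\leqslant l'\leqslant k),\tag{3.10}$$

as well as $s_k\leqslant4.95hN<0.01$ and $r(x_k)\leqslant4h^2+60h^3N\leqslant5h^2$. Only $r(x_k)\geqslant3\delta$ remains to be proved. By Proposition 3.2(c), we may suppose that $s_k-s_{k-1}>2.01h$.

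Let $j=\lfloor s_k/h\rfloor$, so that $2\leqslant j<5N$. Let $i\leqslant k$ be the first index with $s_i\geqslant(j-6)h$. We claim that $p_i=\widehat p_j$.

The functions (3.2) associated with $f$ and $f^{(j)}$ coincide on

$$O=\{s<(j-1)h\}\cup\{v>5\sigma\}.$$

Let $l<i$ and $y\in R_l$. Either $v(y)>6\sigma$ or, by Proposition 3.2(a), the first component of $y$ is smaller than $(j-1.05)h$. In both cases the ball of radius $2\delta$ about $y$ lies in $O$. By (3.4), $f$ and $f^{(j)}$ coincide on the ball of radius $\delta$ about $y$. They also have the same minimizer and minimum. By Assumption 2, the two runs agree up to $x_i$, which proves the claim.

For $i\leqslant l<k$, inequality (3.10) gives

$$(j-7)h<s_i-h^2-\delta\leqslant\bar s_l\leqslant s_{k-1}+h^2+\delta<(j-1)h.$$

Hence $a(\bar s_l)\in V_j$, and Proposition 3.2(d) yields $p_k\in V_j$. On the other hand, $a(s_k)\in[a_j,a_{j+1}]$. By (3.9) and Proposition 3.1,

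$$\theta r(x_k)=\|p_k-a(s_k)\|-w(x_k)\geqslant4\delta-3\delta=\delta.$$

Thus $r(x_k)\geqslant\delta/\theta\geqslant3\delta$. □

*Proof of Theorem 2.1.* Take $\delta=\sigma/(10^4N)=h^{7/2}/1000$. Then $7+6B/\delta^2\leqslant10^{28}BN^7\leqslant\kappa$, so all the functions above satisfy Assumption 1.

Draw $a_1,\dots,a_{5N}$ independently and uniformly from the ball of radius $\sigma$. Fix $j<5N$ and condition on the seed and on $a_1,\dots,a_{j-1}$. Let $\Pi_j$ be the orthogonal projector onto a two-dimensional subspace of $V_j^\perp$. The vectors $\Pi_ja_j$ and $\Pi_ja_{j+1}$ are independent. Their densities are at most $5/(\pi\sigma^2)$, since $5/\pi$ is the ratio between the volumes of the unit balls of $\mathbb R^8$ and $\mathbb R^{10}$.

In a fixed convex combination of these two vectors, one coefficient is at least $1/2$. Conditioning on the other vector, we see that the combination has norm at most $5\delta$ with probability at most $500\delta^2/\sigma^2$.

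Divide $[a_j,a_{j+1}]$ into $\sigma/\delta$ equal parts. Every point of the segment is within $\delta$ of one of their midpoints. Hence the $j$th condition in (3.9) fails with probability at most $500\delta/\sigma$, and (3.9) fails with probability at most $2500N\delta/\sigma=1/4$.

By Fubini's theorem, there is a fixed choice of the nodes for which (3.9) holds with probability at least $3/4$ over the seed. Proposition 3.3 and (3.5) complete the proof. □

For deterministic methods, Theorem 2.1 also holds with $N=\lfloor10^{-5}(\kappa/B)^{1/5}\rfloor$. To see this, take $\delta=\sigma/100$, so that $7+6B/\delta^2\leqslant10^{25}BN^5$, and choose the nodes one at a time. By the density bound, we can pick $a_j$ with $\|\Pi_ja_j\|\geqslant\sigma/10$ and, if $j>1$, $\|\Pi_{j-1}a_j\|\geqslant\sigma/10$. After a change of sign if necessary, $a_j^T\Pi_{j-1}a_{j-1}\geqslant0$. The distances in (3.9) are then at least $\sigma/(10\sqrt2)>4\delta$.

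## 4. A non-monotone gradient method

In this section we prove Theorem 2.2, scaling $f$ so that $L=1$. The method takes long steps and then repairs them with shorter ones. It does so recursively, as in Kelner *et al.* (2022), but no decomposition of $f$ is assumed and the scales are found from the iterates.

All step lengths will satisfy $\alpha_k\geqslant1$. A step is *short* if $\alpha_k=1$ and *long* otherwise. Put $y_k=x_{k+1}$ and $e_k=0$ for a short step, and $y_k=x_k$ and $e_k=\alpha_k\|g_k\|$ for a long one. Convexity, together with the descent lemma for short steps, gives for every $z$

$$\|x_{k+1}-z\|^2\leqslant\|x_k-z\|^2-2\alpha_k(f(y_k)-f(z))+e_k^2.\tag{4.1}$$

Cocoercivity of the gradient gives

$$\|g_{k+1}\|\leqslant\max\{1,\alpha_k-1\}\|g_k\|\leqslant\alpha_k\|g_k\|.\tag{4.2}$$

For the steps from $x_a$ to $x_b$, we call $T=\sum\alpha_k$ their *duration* and $Q=\sum e_k^2$ their *defect*. Using $f(z)-f(y_k)\leqslant\|\nabla f(z)\|\,\|y_k-z\|$ in (4.1), we obtain by induction

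$$\|x_b-z\|\leqslant(\|x_a-z\|^2+Q)^{1/2}+2T\|\nabla f(z)\|.\tag{4.3}$$

The next estimate locates a point with small gradient near the last iterate. Its use of earlier iterates as comparison points comes from the last-iterate analysis of subgradient methods (Shamir & Zhang (2013)).

PROPOSITION 4.1. Let $\rho\geqslant1$, define $z$ by $z+\rho\nabla f(z)=x_b$, and put $\tau_k=\rho+\sum_{i=k}^{b-1}\alpha_i$. Then

$$\|\nabla f(z)\|^2\leqslant2\min\left\{\|g_a\|,\frac{\|x_a-z\|}{\tau_a}\right\}^2+2\sum_{k=a}^{b-1}\frac{e_k^2}{\tau_{k+1}^2}.\tag{4.4}$$

*Proof.* Let $r_k=\|x_k-z\|$, $D_k=f(x_k)-f(z)$ and

$$Y_k=r_b^2+\sum_{i=k}^{b-1}\left[2\alpha_i(f(y_i)-f(z))-e_i^2\right].$$

Summing (4.1) gives $Y_k\leqslant r_k^2$. Next, sum (4.1) with $x_k$ in place of $z$, and use the convexity inequality $\|x_b-x_k\|^2\geqslant r_k^2+r_b^2-2\rho D_k$. This gives

$$Y_k+r_k^2\leqslant2\tau_kD_k.\tag{4.5}$$

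Hence $Y_k\leqslant\tau_kD_k$. Since $D_a\leqslant\|g_a\|r_a$, we also get $Y_a\leqslant\tau_a^2\|g_a\|^2$.

Put $Z_k=(Y_k)_+/\tau_k^2$. For a long step, (4.5) gives

$$Y_{k+1}\leqslant Y_k-\frac{\alpha_k}{\tau_k}(Y_k+r_k^2)+e_k^2\leqslant\left(1-\frac{\alpha_k}{\tau_k}\right)^2(Y_k)_++e_k^2,$$

so $Z_{k+1}\leqslant Z_k+e_k^2/\tau_{k+1}^2$. For a short step, $Y_k=Y_{k+1}+2D_{k+1}\geqslant(1+2/\tau_{k+1})Y_{k+1}$, so $Z_{k+1}\leqslant Z_k\tau_k^2/(\tau_k^2-1)$. The product of the latter factors is at most $\prod_{j\geqslant2}j^2/(j^2-1)=2$. Since $Z_b=\|\nabla f(z)\|^2$, (4.4) follows. □

We now set

$$m=\lceil\kappa/B+2\log_2\kappa+9\rceil,\qquad K=2^{17}n^2,\qquad M=K^3m,\qquad P=K^6m.$$

In Algorithm 2 the point $x$ is global, while $u$, $G$, $\alpha$ and $t$ belong to each call of SWEEP. The clock $t$ is the sum of all step lengths used since that call began, including those of nested calls.

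ALGORITHM 2 (Nested sweeps)

```
x ← x_0
while ‖∇f(x)‖ > ‖g_0‖/(2κ):  SWEEP

procedure SWEEP
    u ← x;   G ← ‖∇f(x)‖;   start the clock at t = 0
    while ‖x − u‖ ≥ Gt/16:   α ← max{1, t/P};        MOVE(α, G)
    while α > 1:             α ← max{1, αM/(M+1)};   MOVE(α, G)
    while ‖∇f(x)‖ > G/2:     MOVE(1, G)

procedure MOVE(α, G)
    x ← x − α∇f(x)
    while ‖∇f(x)‖ > KG:  SWEEP
```

We call $G$ the *level* of the sweep. Every move starts with gradient norm at most $KG$. By (4.2), a short move calls no sweep.

A sweep has *horizon* $S$ if $1\leqslant S\leqslant2^m$ and some point $z$ satisfies

$$\|\nabla f(z)\|\leqslant G/128,\qquad\|u-z\|\leqslant GS/128.\tag{4.6}$$

At any moment, $\bar t$ and $\bar x$ denote the clock and the iterate at the latest successful test of the first loop.

PROPOSITION 4.2. A sweep with horizon $S$ has the following properties.

(a) $\bar t\leqslant S/2$, and each long move has $\alpha\leqslant\bar t/P$.

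(b) A long move has duration at most $K^2\alpha$ and defect at most $2K^2\alpha^2G^2$. It calls at most $m$ sweeps, each with level $G'>KG$ and horizon $S'=768K^2\alpha G/G'\leqslant S/2$.

(c) The defect accumulated by the sweep is at most $4K^2G^2\bar t^{\,2}/P$.

(d) From the start of the first long move onwards, $t\leqslant2\bar t$ and $\|x-\bar x\|\leqslant20G\bar t/K$.

(e) The sweep ends with duration at most $2S$, after at most $2Pm$ long and $2P$ short moves.

*Proof.* We use induction on $\lfloor\log_2S\rfloor$ and, within the sweep, on its moves.

*Parts (a) and (c).* The sweep's own long step lengths are at most $\bar t/P$. Once a long move has begun, its own step lengths up to the latest long one sum to at most $\bar t+(M+1)\bar t/P\leqslant2\bar t$. Thus (b), for the moves made so far, implies (c). At a test of the first loop, (4.3), (4.6) and (c) give $\|x-u\|\leqslant GS/64+Gt/32$. The test can therefore succeed only if $t\leqslant S/2$.

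*Part (b).* Let $\beta_1,\dots,\beta_c=\alpha$ be the sweep's own step lengths, up to the long move about to be made. They satisfy $\beta_i\leqslant(1+1/M)\beta_{i+1}$. For $\rho\geqslant2\beta_c$, put $A_i=\rho+\sum_{i<l<c}\beta_l$. Then $\beta_i\leqslant\beta_c+A_i/M\leqslant A_i$ for $i<c$. Hence

$$\frac{\beta_i}{A_i^2}\leqslant\frac2{A_i}-\frac2{A_{i-1}},\qquad\frac{\beta_i}{A_i}\leqslant\log_2\frac{A_{i-1}}{A_i}.$$

Since $A_0/\rho\leqslant1+S/2\leqslant2^m$, summation gives

$$\sum_{i<c}\frac{\beta_i^2}{A_i^2}\leqslant\frac{2\beta_c}\rho+\frac mM.\tag{4.7}$$

Apply Proposition 4.1 from $u$ to the current point $x$, with $\rho=K^2\alpha$. Each step within move $i$ has $\tau_{k+1}\geqslant A_i$, so the sum in (4.4) is at most $6G^2$. We obtain a point $\widehat z$ with

$$\|\nabla f(\widehat z)\|\leqslant4G,\qquad\|x-\widehat z\|\leqslant4K^2\alpha G.\tag{4.8}$$

After the long step, the distance from $\widehat z$ is at most $5K^2\alpha G$ and the gradient norm is at most $\alpha KG$. The levels of the sweeps called next exceed $KG$ and are at least halved each time, so there are at most $m$ of them.

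As long as these sweeps start within $6K^2\alpha G$ of $\widehat z$, they have the stated horizons, with $1\leqslant S'<768K\alpha\leqslant S/2$. By induction, their durations sum to at most $3072K\alpha$. Their defects sum to at most

$$mK^2(768K^2\alpha G)^2/P\leqslant K^2\alpha^2G^2.$$

By (4.3), the distance from $\widehat z$ remains at most $(5K^2+K+24576K)\alpha G\leqslant6K^2\alpha G$. So the next sweep also starts close enough, and (b) follows.

*Part (d).* Put $\bar\alpha=\bar t/P>1$. The long moves made since the latest successful test have own step lengths summing to at most $(M+1)\bar\alpha$. Together with up to $M$ subsequent short moves, they have duration at most $2K^2M\bar\alpha=2\bar t/K$ and defect at most $2K^2G^2(M+1)\bar\alpha^2$. Using (4.8) at $\bar x$ and then (4.3), we get

$$\|x-\bar x\|\leqslant20K^2M\bar\alpha G=20G\bar t/K.$$

This proves (d), once we show that no more than $M$ final short moves occur.

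*Part (e).* The first loop makes at most $P+1$ short moves. It makes at most $Pm$ long ones, because $t$ at least doubles every $P$ long moves. Similarly, the second loop makes at most $Mm$ long moves.

Suppose that $M$ short moves have followed the last long one. The failed test of the first loop and the estimate in (d) give $\|x-u\|\leqslant Gt/15$. Apply Proposition 4.1 from $u$ to $x$ with $\rho=1$, and write $W=\|\nabla f(z)\|$. The argument for (4.7) applies to the long moves with $\rho=M$ and $\beta_c=1$. It bounds the sum in (4.4) by $2K^2G^2(2+m)/M\leqslant4G^2/K$. Hence

$$W\leqslant\sqrt2\,\frac{Gt/15+W}{t+1}+G\sqrt{8/K}.$$

Since $t\geqslant1$, this implies $W\leqslant G/4$. Therefore $\|\nabla f(x)\|\leqslant2W\leqslant G/2$, and the sweep ends.

If there was no long move, the same inequality holds as soon as the first loop ends. In both cases the duration is at most $\max\{2\bar t,\bar t+1\}\leqslant2S$. □

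The dimension enters only through the next result.

PROPOSITION 4.3. During a sweep that has a horizon, at most $2n$ nested sweeps can be making long moves at the same time.

*Proof.* Suppose that $d=2n+1$ sweeps are doing so, and number them from the outermost. Let $x$ be the current point and $r_i=\|u_i-x\|$. Proposition 4.2(d) gives the first of the inequalities

$$G_i\bar t_i/20\leqslant r_i\leqslant5G_i\bar t_i,$$

and (4.3) with $z=u_i$ gives the second. By (a) and (b), $G_{i+1}\bar t_{i+1}\leqslant384K^2G_i\bar t_i/P$. Hence $r_{i+1}\leqslant r_i/K$.

For $i<j$, apply (4.3) with $z=u_i$ to the steps made since sweep $j$ began. As $G_i\leqslant G_j/K$,

$$r_i\leqslant\|u_j-u_i\|+2KG_j\bar t_j/\sqrt P+4G_i\bar t_j\leqslant\|u_j-u_i\|+81r_j/K.$$

Let $c_{ij}$ be the inner product of the unit vectors $(u_i-x)/r_i$ and $(u_j-x)/r_j$. We have $\|u_j-u_i\|\leqslant r_i-r_jc_{ij}+r_j^2/(2r_i)$. It follows that $c_{ij}\leqslant\varepsilon=82/K$ for $i\ne j$.

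We conclude by the usual polynomial argument for spherical codes (Delsarte *et al.* (1977)). The matrix $(c_{ij})$ is positive semidefinite, with trace $d$ and rank at most $n$. Thus $\sum c_{ij}\geqslant0$ and $\sum c_{ij}^2\geqslant d^2/n$, and

$$d^2(1/n-\varepsilon)\leqslant\sum_{i,j}(c_{ij}+1)(c_{ij}-\varepsilon)\leqslant2d.$$

This forces $\varepsilon\geqslant1/(n(2n+1))$, contrary to the choice of $K$. □

*Proof of Theorem 2.2.* We may assume $R=\|x_0-x^*\|>0$. There are at most $m$ outermost sweeps, and their levels satisfy $R/(2\kappa^2)\leqslant G\leqslant R$.

If such a sweep starts within $2R$ of $x^*$, it has horizon $S=256R/G\in[1,2^m]$. Its defect is then at most $K^2G^2S^2/P\leqslant R^2/m$. By (4.1) with $z=x^*$ and induction, all the iterates remain within $\sqrt2R$ of $x^*$.

By Proposition 4.2(a) and (b), the inequality $GS\leqslant256R$ passes to all nested sweeps. After any long step we therefore have

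$$\|\nabla f(x)\|\leqslant\alpha KG\leqslant128KR/P\leqslant R/(4m).$$

Since $\Delta_0\geqslant R^2/(2\kappa)$, convexity gives

$$f(x)-f^*\leqslant R^2/(2m)\leqslant\kappa\Delta_0/m\leqslant B\Delta_0.$$

Short steps do not increase $f$, so (2.1) holds throughout. At termination,

$$f(x)-f^*\leqslant\kappa\|\nabla f(x)\|^2/2\leqslant\|g_0\|^2/8\leqslant\Delta_0/4.$$

Each sweep makes at most $4K^6m^2$ moves and directly calls at most $2K^6m^3$ sweeps. By Proposition 4.3, the nesting depth is at most $2n+1$. The total number of steps is thus at most $4(2K^6m^3)^{2n+1}$. Since $m\leqslant11(\kappa/B+\log_2\kappa)$, the proof is complete. □

## 5. Concluding remarks

In twelve or more variables, no monotone extension of SDA satisfying Assumption 2 can match the worst-case complexity of the best non-monotone gradient methods. Replacing monotonicity by a line search with memory does not remove the obstruction, since Theorem 2.1 already applies to every method confined to the initial level set.

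The lower bound depends on Assumption 2. It does not cover negative step lengths, returns to earlier iterates, or evaluations away from the search half-lines. The constants in both theorems are very unfavourable, so the results describe asymptotic behaviour, and Algorithm 2 is not proposed for practical use. Nor do we claim that the unsafeguarded BB method attains the bound of Theorem 2.2.

Corollary 2.3 determines the overshoot needed for polylogarithmic complexity, up to polylogarithmic factors. The exact exponent of $\kappa/B$, and the smallest dimension in which the separation occurs, remain open.
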